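# Sum-of-Radii Clustering with Matroid Capacities: Tight FPT Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In uniform capacitated sum of radii clustering, $n$ points of a metric space are assigned to $k$ balls centered at input points, with at most $U$ points per ball, so as to minimize the sum of the radii. Each cluster is thus an independent set of a uniform matroid. We study the problem for an arbitrary matroid, common to all clusters and given by an independence oracle. For every fixed $\epsilon>0$, we give a $(3+\epsilon)$-approximation when the centers must be distinct, and a $(2+\epsilon)$-approximation when they may coincide. Both algorithms are deterministic and run in $k^{O_\epsilon(k)}\cdot n^{O_\epsilon(1)}$ time. Unless FPT = W[2], no Fixed Parameter Tractable (FPT) algorithm with parameter $k$ improves the constants 3 and 2, even for partition matroids. The two versions therefore have different thresholds, whereas for ordinary uniform capacities both are known to have threshold 2.

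## 1 Introduction

A clustering often has to be admissible as well as compact. A server may have a separate quota for each type of request, or a team may have room for only a few members of each profession. We consider restrictions of this kind under the sum of radii objective.

Let $(P,d)$ be a metric space on $n$ points, and write $B(c,r)=\{p\in P: d(c,p)\le r\}$. The sum of radii problem asks for a cover of $P$ by at most $k$ balls, centered in $P$, of least total radius. Charikar and Panigrahy [3] gave a constant approximation, and Gibson et al. [11] gave a quasi-polynomial time approximation scheme. Grandoni, Gupta and Yadav [13] recently found an FPT approximation scheme, and a polynomial time scheme has since appeared [18].

### 1.1 Matroid Capacities

Inamdar and Varadarajan [14] gave FPT approximations for two constrained versions of the problem. In one, the set of centers must be independent in a matroid. In the other, a cluster may have at most $U$ points. The second constraint is also a matroid constraint, placed on the clusters, with the uniform matroid of rank $U$. We ask whether a constant approximation survives when this matroid is arbitrary, and if so, what the best constant is.

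Formally, we are given a matroid $\mathcal M$ on $P$ by an independence oracle. A list of balls *serves* $W\subseteq P$ if $W$ can be partitioned into independent sets, one (possibly empty) inside each ball. The *cost* of the list is the sum of its radii. In *sum of radii with matroid capacities*, we want a cheapest list of at most $k$ balls that serves $P$. In the *hard* version the centers must be distinct, as in [14]. In the *soft* version they may coincide.

A partition matroid gives each color its own quota per cluster, for any number of colors. Unit quotas give the constraint of chromatic clustering [7]. A linear matroid requires the feature vectors within a cluster to be linearly independent.

**Related Work**

For uniform hard capacities, the FPT approximation ratio went from 28 [14] to $4+\epsilon$ [1], and then to $3+\epsilon$ [15, 9]. Feng et al. [8] recently settled it at 2 for both hard and soft capacities, assuming FPT ≠ W[1]. They also settled the non-uniform case at 3; see Dai and Li [6] for concurrent results.

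Work on sum of radii with matroids has constrained the centers [14, 4]. The general frameworks for constraints on clusters [2, 13] require that a union of feasible clusters be feasible, which fails for capacities. Friggstad and Wu [10] recently studied facility location with a matroid constraint on the clients of each facility. That is the closest model to ours, with a different objective. For sum of radii, we know of no earlier constant FPT approximation under matroid capacities, even for general partition matroids.

### 1.2 Our Results and Techniques

For every fixed $\epsilon>0$, we obtain the following.

- The hard version has a $(3+\epsilon)$-approximation (Theorem 4), and the soft version has a $(2+\epsilon)$-approximation (Theorem 11). Both are deterministic and take $k^{O_\epsilon(k)}n^{O_\epsilon(1)}$ time.
- Unless FPT = W[2], the ratios $3-\epsilon$ and $2-\epsilon$, respectively, are impossible in FPT time, even for partition matroids (Theorem 12).
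- If each center also has its own limit on the cluster size, then the hard version has no FPT $k/2$-approximation unless FPT = W[1] (Theorem 13).

Thus the ratio 2 of [8] extends, up to $\epsilon$, to all matroids in the soft version, but not in the hard version. For uniform matroids, [8] remains preferable, since it loses no $\epsilon$ and the exponent of $n$ is an absolute constant.

The exchange arguments in [14, 9, 8] replace a small optimal cluster by other nearby points, equal in number. Under a matroid, points are not interchangeable, and choosing the small clusters encodes Set Cover. So we do not try to locate every cluster. We start with a cheap collection of balls, called *hubs*, and let each hub stand in for all the clusters attached to it. If the resulting balls do not serve $P$, the matroid partition theorem yields an obstruction. From it we extract a short list that contains a point close to a new cluster, and that cluster receives its own ball of twice the optimal radius. The total cost is twice the optimum plus the cost of the hubs. An uncapacitated solution supplies hubs that give the ratio $3+\epsilon$.

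The soft version is more involved. To reach $2+\epsilon$, we pay for the hubs by finding some optimal centers exactly. We cut the instance into independent pieces, each of which needs only a constant number of exact centers. A cut splits clusters, and so increases the number of balls. We show that the increase is a small fraction of the number of clusters not yet located. We then recover it in one small region, where a single ball replaces many of those clusters.

Several ingredients have precedents. Spending unlocated clusters on overflow goes back to [1, 15], and Dai and Li [6] use violations of Hall's condition to guide a search. Branching over a greedy list of logarithmic size appears in [12]. Cutting along spheres is from [11]. From [13] we take integer rounding of the metric, cuts that split no cluster, and the principle that the largest balls need to be guessed at only a bounded number of recursion levels.

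## 2 Hard Matroid Capacities

The assignment step uses the matroid partition theorem of Edmonds and Fulkerson [17, Chapter 42]. We apply it to one matroid per ball, in which points outside the ball are loops. Let $\operatorname{rk}$ be the rank function of $\mathcal M$.

▶ **Lemma 1.** *Given $W\subseteq P$ and balls $B_1,\dots,B_t$, we can find in polynomial time either a partition showing that the balls serve $W$, or a set $X\subseteq W$ with $|X|>\sum_a \operatorname{rk}(X\cap B_a)$.*

**Preprocessing**

Let $0<\epsilon\le 1/10$. We assume that the instance is feasible and $n>k$, so that $\mathrm{OPT}>0$. Since OPT is within a factor $k$ of a pairwise distance, we can try polynomially many values to find $\Lambda$ with $\Lambda\le \mathrm{OPT}\le 2\Lambda$. Set $u=\epsilon\Lambda/k$, and replace $d$ by the metric $\lceil d/u\rceil$.

Fix an optimal solution, and replace each of its radii $r$ by $\max\{1,\lceil r/u\rceil\}$. The new radii sum to at most $\mathrm{OPT}/u+k$. This is at most $(1+\epsilon)\mathrm{OPT}/u$, and also at most $3k/\epsilon$. A solution of cost $s$ in the new metric gives one of cost at most $us$ in the old metric. Hence it suffices to compete with the rounded solution.

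Denote its nonempty clusters by $O_j$, and its balls by $B_j^*=B(c_j,r_j)$. For a set $E$ of indices, let $r(E)=\sum_{j\in E}r_j$. For $W\subseteq P$, define
$$J(W)=\{j: O_j\cap W\ne\emptyset\},\qquad k(W)=|J(W)|,\qquad C(W)=r(J(W)).$$
An *anchor* for cluster $j$ is a point $p_j\in B^*_j$. It satisfies $O_j\subseteq B(p_j,2r_j)$.

**Guessing**

We describe our procedures as if they could guess facts about the fixed solution. A *small guess* has $\mathrm{poly}(k,1/\epsilon)\cdot\log n$ options. Examples are a radius, the value $C(W)$, or the truth of a condition. A *point guess* has $n$ options. A procedure may partition its set into $O(k)$ parts and make independent calls on them. A call on the empty set returns no balls.

To remove the guesses, we try all options and discard invalid outputs. Each call returns a table holding, for every number of balls, the cheapest list found that serves its set. The tables of the parts are combined by min-plus convolution, so the running times of sibling calls add.

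In all our algorithms, a chain of nested calls with correct guesses has length $O(k)$, and makes $O_\epsilon(k)$ small guesses and $O_\epsilon(1)$ point guesses. We abandon branches that exceed these bounds. Since $(\ln n)^m\le m!\,n$, the total time is
$$(k\log n)^{O_\epsilon(k)}\,n^{O_\epsilon(1)}\le k^{O_\epsilon(k)}\,n^{O_\epsilon(1)}.$$

**Algorithm**

We first show that a failed assignment reveals a cluster that shares its ball with another cluster.

▶ **Lemma 2.** *Suppose that $B_1,\dots,B_t$, with $t\le k$, do not serve $W$. Let $Z\subseteq P$ with $|Z|\le 2k$. In polynomial time, we can compute a set $T$ of $O(k^4\log n)$ points with the following property. For every map $\varphi:J(W)\to[t]$ with $O_j\cap W\subseteq B_{\varphi(j)}$ for all $j$, there are distinct $j,j'$ with $\varphi(j)=\varphi(j')$ such that*

1. *$T\setminus Z$ meets $B_j^*$, or*
2. *$T$ meets both $O_j$ and $O_{j'}$.*

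**Proof.** Take $X$ from Lemma 1, and let $Y_a=X\cap B_a$. If $|Y_a|\le 4k^3$, add all of $Y_a$ to $T$. Otherwise, consider the balls that contain at least $|Y_a|/(2k^2)$ points of $Y_a\setminus Z$. There are at most $n^2$ of them as point sets. The greedy algorithm hits all of them with $O(k^2\log n)$ points of $Y_a\setminus Z$, and we add these points to $T$.

Now fix $\varphi$. The clusters partition $X$, and $X\cap O_j\subseteq Y_{\varphi(j)}$. Hence, for some $a$,
$$\sum_{j:\,\varphi(j)=a}|Y_a\cap O_j|>\operatorname{rk}(Y_a).$$
Every cluster is independent, so $|Y_a\cap O_j|\le\operatorname{rk}(Y_a)$ for all $j$. It follows that the sum has at least two nonzero terms, and that $|Y_a|\le k\operatorname{rk}(Y_a)$.

If $|Y_a|\le4k^3$, the two nonzero terms give outcome 2. Otherwise, let $j$ give the largest term. This term exceeds $\operatorname{rk}(Y_a)/k\ge |Y_a|/k^2$. As $|Z|\le |Y_a|/(2k^2)$, the ball $B_j^*$ is one of those that we hit, which gives outcome 1. ◀

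The following procedure receives a set $W$, a set $E\subseteq J(W)$ of clusters whose balls $B_i^*$ are known, and a list $\mathcal H$ of at most $k$ hubs. Among concentric hubs we keep only a largest one. Let $Q$ be the set of hub centers.

**Algorithm 1** COMPLETE$(W,E,\mathcal H)$.

1. Guess $J(W)$ and its radii. For each $j\in J(W)\setminus E$, guess a hub $H(j)$ that intersects $B_j^*$. If $O_j$ meets $Q$, take $H(j)$ to be centered in $O_j$. Initialize the set of anchored clusters as $D\leftarrow\emptyset$.
2. Form a list $\mathcal B$ consisting of:
   - $B_i^*$ for each $i\in E$;
   - $B(p_j,2r_j)$ for each $j\in D$;
   - $B(q,\,s+2\max_{j\in G}r_j)$ for each hub $B(q,s)$ whose group $G=\{j\in J(W)\setminus (D\cup E): H(j)=B(q,s)\}$ is nonempty.
3. If $\mathcal B$ serves $W$, return it. Otherwise, compute $T$ by Lemma 2, with $Z=Q\cup\{p_i:i\in D\}$.
4. Guess $j\in J(W)\setminus(D\cup E)$ and $y\in T$ such that $y\in B_j^*\setminus Z$ or $y\in O_j\setminus Q$.
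5. If $y=p_i$ for some $i\in D$, remove $i$ from $D$. Add $j$ to $D$ with $p_j=y$, and go to Step 2.

▶ **Lemma 3.** *Suppose that $B_j^*$ intersects a hub for every $j\in J(W)\setminus E$. Then* COMPLETE *makes $O(k)$ small guesses, and serves $W$ with at most $k(W)$ balls, of cost at most*
$$2C(W)-r(E)+\operatorname{cost}(\mathcal H).$$
*If $E=\emptyset$, their centers are distinct.*

**Proof.** Each ball of $\mathcal B$ corresponds to a different cluster or nonempty group. This gives the bounds on the number and the cost. The anchors are always distinct and lie outside $Q$, which gives the last assertion.

We show that the guess in Step 4 exists. By the triangle inequality, an enlarged hub contains every cluster of its group. Let $\varphi$ send each cluster to its own ball, or to the ball of its group. The clusters $j,j'$ of Lemma 2 then lie in one group. Outcome 1 directly gives a valid guess. In outcome 2, the center of the common hub lies in at most one of $O_j$ and $O_{j'}$. By the rule in Step 1, one of these two clusters is therefore disjoint from $Q$, and any of its points in $T$ gives a valid guess.

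Finally, consider the quantity $|D|+|\{i\in D:p_i\in O_i\}|$. It increases if Step 5 removes nothing. If Step 5 removes $i$, then $p_i=y\in O_j$, so $p_i\notin O_i$. In this case the quantity loses one and gains two. Thus Step 4 is executed at most $2k$ times. ◀

▶ **Theorem 4.** *For every fixed $\epsilon>0$, sum of radii with hard matroid capacities has a deterministic $(3+\epsilon)$-approximation that runs in $k^{O_\epsilon(k)}n^{O_\epsilon(1)}$ time.*

**Proof.** By [13, Theorem 1.1], uncapacitated sum of radii has a deterministic $(1+\epsilon)$-approximation running in time $(1/\epsilon)^{O((k/\epsilon)\log(1/\epsilon))}n^{\mathrm{poly}(1/\epsilon)}$. It gives a cover $\mathcal H$ of $P$ by at most $k$ balls, of cost at most $(1+\epsilon)C(P)$. Every cluster meets one of these balls. So COMPLETE$(P,\emptyset,\mathcal H)$ returns a feasible solution of cost at most $(3+\epsilon)C(P)$. We rescale $\epsilon$ to absorb the loss from preprocessing. ◀

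## 3 Soft Matroid Capacities

By Lemma 3, a hub costs almost nothing extra if it is a slightly enlarged copy of a ball in $E$. We will decompose the instance so that nearly all of the hub cost is of this kind. Since centers may now coincide, solutions for disjoint sets can be combined freely.

**Notation**

Let $f:P\to\mathbb Z$ satisfy $|f(x)-f(y)|\le d(x,y)$. *Cutting* $W$ along $f$ at a real threshold $t$ produces the sides $W_1=\{x\in W:f(x)\le t\}$ and $W_2=W\setminus W_1$. A cluster is *split* if it meets both sides. The cut is *free* if it splits no cluster. Only $\lfloor t\rfloor$ matters, and all our thresholds lie in $[0,O(k/\epsilon)]$, so a threshold is a small guess.

The thresholds that split cluster $j$ form an interval of length at most $2r_j$. The next observation follows from this and the definitions.

▶ **Observation 5.**

1. *$k(W_1)+k(W_2)-k(W)$ is the number of split clusters, and $C(W_1)+C(W_2)-C(W)$ is their total radius.*
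2. *Every interval of length $\lambda>0$ contains a threshold that splits at most $2C(W)/\lambda$ clusters.*
3. *If an interval of length $\lambda$ contains no free threshold, then the clusters split by its thresholds have total radius at least $\lambda/2$.*

Next we specify which clusters to guess exactly. For $0<\eta\le1/10$, let $K(\eta)=\lceil e^{1/\eta^2}\rceil/\eta$. Let $W$ be nonempty, and write $C=C(W)$. An *$\eta$-head* of $W$ is a pair $(E,\rho)$, with $E\subseteq J(W)$, such that
$$C/K(\eta)\le\rho\le\eta C,\qquad |E|\,\rho\le\eta C,\qquad r_j\le\eta\rho\ \text{ for all } j\in J(W)\setminus E.$$
In particular, $|E|\le K(\eta)$.

▶ **Lemma 6.** *There is an $\eta$-head of $W$ in which $E$ contains a cluster of largest radius in $J(W)$, and $\rho=\eta C/|E|$. If all radii in $J(W)$ are at most $\eta^2C$, then $(\emptyset,\eta C)$ is also an $\eta$-head.*

**Proof.** Sort the radii of $J(W)$ as $r_1\ge r_2\ge\cdots$, padding with zeros. Some $1\le q\le\lceil e^{1/\eta^2}\rceil$ satisfies $r_{q+1}\le\eta^2C/q$, since otherwise summing the harmonic series gives total radius more than $C$. Take the least such $q$, and let $E$ consist of the first $q$ clusters. The three conditions follow. The second assertion is immediate. ◀

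Given an $\eta$-head, call a cut of a subset of $W$ *good* if it splits at most $2C/\rho$ clusters, none of them in $E$. A good cut splits at most $2K(\eta)$ clusters, and their total radius is at most $2\eta C$.

Define $f_E(x)=\min_{i\in E}(d(x,c_i)-r_i)$, which is at most zero on the clusters of $E$. Let $W'\subseteq W$ satisfy $E\subseteq J(W')$. To *peel* $W'$, we make a good cut along $f_E$ at a threshold in $[\rho,2\rho)$. One exists by Observation 5. Call the lower side $W'_{\rm near}$ and the upper side $W'_{\rm far}$. If $E=\emptyset$, we set $f_E=\infty$ and $W'_{\rm far}=W'$.

No cluster of $E$ meets $W'_{\rm far}$. The hubs $\mathcal H_E=\{B(c_i,r_i+2\rho):i\in E\}$ cover $W'_{\rm near}$, and cost at most $r(E)+2\eta C$. So COMPLETE$(W'_{\rm near},E,\mathcal H_E)$ uses at most $k(W'_{\rm near})$ balls, of cost at most
$$2C(W'_{\rm near})+2\eta C. \tag{1}$$

**An algorithm with a few extra balls**

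Suppose that we have anchors for some of the clusters. Call the other clusters *hidden*, and let $h(W)$ be the number of hidden clusters in $J(W)$. In the next lemma, the excess number of balls is bounded in terms of the hidden clusters alone.

▶ **Lemma 7.** *Let $\alpha,\gamma\in(0,1/10]$. Given a set $W_0$, the anchors, and an integer $h$ with $\max\{1,h(W_0)\}\le h\le k$, we can serve $W_0$ with at most $k(W_0)+\gamma h$ balls, of cost at most $(2+4\alpha)C(W_0)$. Every chain of calls makes $O_{\alpha,\gamma}(k)$ small guesses and $O_{\alpha,\gamma}(1)$ point guesses.*

**Proof.** Assume $W_0\neq\emptyset$. Write $C_0=C(W_0)$, and set
$$\delta=\frac{\alpha^3}{1440},\quad \eta_0=\frac{\alpha\delta}{6},\quad K_0=K(\eta_0),\quad \sigma=\frac{8K_0C_0}{\delta\gamma h},\quad h_0=\frac{32K_0}{\alpha\delta\gamma}.$$
We call RELAXED$(W_0,L)$, where $L=\lceil\delta^{-1}\ln(2/\alpha)\rceil$.

**Algorithm 2** RELAXED$(W,\ell)$.

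Let $C=C(W)$, fix any $x\in W$, and let $\Delta=\max_{y\in W}d(x,y)$. Execute only the first step that applies.

1. If there is a free cut along $d(x,\cdot)$ with threshold in $[0,\Delta)$, make the one with the least threshold. Recurse on both sides with parameter $\ell$.
2. If $C\le\sigma$ and $h(W)\le h_0$, guess the centers of the hidden clusters in $J(W)$, and use them as anchors. Return COMPLETE$(W,\emptyset,\mathcal H)$, where $\mathcal H$ has a ball of radius zero at each anchor.
3. If $C\le\sigma$, or $\Delta\le\alpha C$, or $\ell=0$, return COMPLETE$(W,\emptyset,\{B(x,\Delta)\})$.
4. If some $j\in J(W)$ has $r_j>\delta C$, guess an $\eta_0$-head containing a largest cluster, together with the balls of $E$. Peel $W$, serve $W_{\rm near}$ as in (1), and recurse on $W_{\rm far}$ with parameter $\ell-1$.
5. Let $\mu=\sum_{j\in J(W)}r_j^2$. Guess a cut along $d(x,\cdot)$, with threshold in $[\Delta/3,2\Delta/3]$, that splits at most $12/\alpha$ clusters, of total radius at most $12\mu/(\alpha C)$. Recurse on both sides with parameter $\ell$.

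*The cuts.* By Observation 5, the threshold in Step 1 is at most $2C$, and $\Delta\le2C$ in all later steps.

In Step 5 we have $\Delta>\alpha C$. A uniformly random threshold in $[\Delta/3,2\Delta/3]$ therefore splits $j$ with probability less than $6r_j/(\alpha C)$. By Markov's inequality, each of the two required bounds fails with probability less than $1/2$. So the cut exists.

This cut is also balanced. All clusters in $J(W)$ have diameter at most $2\delta C<\Delta/6$. Hence a cluster split by a threshold in $[0,\Delta/6)$ misses $W_2$, and one split by a threshold in $[5\Delta/6,\Delta)$ misses $W_1$. Since Step 1 did not apply, each of these two families has total radius at least $\Delta/12$. Thus
$$\alpha C/12\le C(W_i)\le(1-\alpha/12)\,C\qquad(i=1,2). \tag{2}$$

Every recursive call decreases $k(W)$, so the depth is at most $k$. A chain executes Step 4 at most $L$ times, and makes at most $LK_0+h_0$ point guesses. This proves the bounds on guessing.

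*The charges.* The cuts form a binary tree, whose leaves are the sets passed to COMPLETE. We charge the leaves as follows.

- A leaf of Step 2 or 3 with $C\le\sigma$ is charged $2C$.
- Any other leaf of Step 3 is charged $2C+\Delta$.
- The leaf $W_{\rm near}$ of Step 4 is charged $2C(W_{\rm near})+2\eta_0C$.

By Lemma 3 and (1), the charge covers the cost, except at leaves of Step 3 with $C\le\sigma$. We return to these at the end.

Let $F(W,\ell)$ be the total charge in the subtree of a call. Define $\beta_\ell=\alpha+2(1-\delta)^\ell$, and
$$\psi(z)=\alpha\max\{0,\,1-z/(2\delta)\},\qquad \Psi(W)=\sum_{j\in J(W)}r_j\,\psi\big(r_j/C(W)\big).$$
We have $0\le\Psi(W)\le\alpha C(W)$. Moreover, no term of $\Psi$ increases when we pass to a subset of $W$.

▷ **Claim 8.** $F(W,\ell)\le(2+\beta_\ell)\,C(W)+\Psi(W)$.

*Proof.* We use induction on the tree. Step 1 partitions the clusters, so the bounds for the two sides add up. Steps 2 and 3 are immediate from $\beta_\ell\ge\alpha$, $\beta_0\ge2$ and $\Delta\le 2C$.

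In Step 4, we have $C(W_{\rm near})+C(W_{\rm far})\le(1+2\eta_0)C$ and $C(W_{\rm far})\le(1-\delta)C$. Therefore
$$F(W,\ell)\le\big(2+6\eta_0+(1-\delta)\beta_{\ell-1}\big)C+\Psi(W)=(2+\beta_\ell)C+\Psi(W).$$

In Step 5, let $s\le12\mu/(\alpha C)$ be the total radius of the split clusters. By (2), $r_j/C(W_i)\ge(1+\alpha/12)r_j/C$. The right side is at most $2\delta$, and $\psi$ is linear on $[0,2\delta]$. Hence
$$\psi\big(r_j/C(W_i)\big)\le\psi(r_j/C)-\frac{\alpha^2r_j}{24\delta C}=\psi(r_j/C)-\frac{60\,r_j}{\alpha C}.$$
The second copies of the split clusters contribute at most $\alpha s$, so
$$\Psi(W_1)+\Psi(W_2)\le\Psi(W)-\frac{60\mu}{\alpha C}+\alpha s\le\Psi(W)-(5-\alpha)s.$$
As $2+\beta_\ell\le5-\alpha$, this decrease pays for the additional term $(2+\beta_\ell)s$. ◁

Since $\beta_L\le2\alpha$, the total charge is at most $(2+3\alpha)C_0$. Each leaf $W$ is charged at least $2C(W)$, so the values $C(W)$ of the leaves sum to at most $2C_0$.

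*The number of balls.* Only Steps 4 and 5 split clusters, and they are executed only when $C>\sigma$. Call a node $W$ *heavy* if $C(W)\ge\delta\sigma$. The value $C(W)$ is at most the sum of the values of the leaves below $W$. Therefore, any family of heavy nodes, none an ancestor of another, has size at most $2C_0/(\delta\sigma)$.

Each execution of Step 4 creates a heavy leaf. By (2), each execution of Step 5 is a node with two children in the subtree of heavy nodes, and that subtree has more leaves than such nodes. So the two steps are executed at most $4C_0/(\delta\sigma)$ times in total. Each execution splits at most $2K_0$ clusters, as $12/\alpha\le 2K_0$. The total number of splits is thus at most
$$8K_0C_0/(\delta\sigma)=\gamma h.$$
By Observation 5 and Lemma 3, we use at most $k(W_0)+\gamma h$ balls.

*The uncharged cost.* The bound on splits also shows that the values $h(W)$ of the leaves sum to at most $2h$. A leaf of Step 3 with $C\le\sigma$ has $h(W)>h_0$, and its cost exceeds its charge by at most $\Delta\le2\sigma$. The total excess is at most $(2h/h_0)\cdot2\sigma=\alpha C_0$. This completes the proof of Lemma 7. ◀

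**Recovering the extra balls**

Suppose that the points far from the head fit into a bounded number of small balls. Then one of these balls meets a constant fraction of the hidden clusters among those points, and we can save balls there.

▶ **Lemma 9.** *Let $(E,\rho)$ be a known $\eta$-head of $W$, and write $C=C(W)$ and $K=K(\eta)$. Let $W'\subseteq W$ satisfy $E\subseteq J(W')$. Suppose that we are given a set $N$ of at most $2K$ points, such that every $x\in W'$ with $f_E(x)>\rho$ is within distance $3\rho$ of $N$. Then we can serve $W'$ with at most $k(W')$ balls, of cost at most $2C(W')+18\eta C$. Every chain of calls makes $O_\eta(k)$ small guesses and $O_\eta(1)$ point guesses.*

**Proof.** Peel $W'$. For each $z\in N$, guess a good cut of $W'_{\rm far}$ along $d(z,\cdot)$ with threshold in $[3\rho,4\rho)$, and let $S_z$ be its lower side. The sets $S_z$ cover $W'_{\rm far}$. Guess the sets $J(S_z)$ and their radii. Begin with no anchors, and repeat the following, where $h=h(W'_{\rm far})$.

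*Case 1: $h\le4K(4K+1)$.* Guess the centers of these hidden clusters, and use them as anchors. Call COMPLETE on all of $W'$ with the set $E$. As hubs, use $\mathcal H_E$ and a ball of radius zero at each anchor. There are at most $|E|+k(W'_{\rm far})\le k$ hubs. Each cluster of $J(W')$ meets $W'_{\rm near}$ or has an anchor, so Lemma 3 applies. It gives at most $k(W')$ balls, of cost at most $2C(W')+2\eta C$, and we stop.

*Case 2: $h>4K(4K+1)$.* Choose $S=S_z$ with $h(S)\ge h/(2K)$. Form the list consisting of $B(z,4\rho)$ and the balls $B(p_j,2r_j)$ of the anchored clusters in $J(S)$. It has $k(S)-h(S)+1$ balls.

Suppose that this list does not serve $S$. Apply Lemma 2 with $Z=\emptyset$, sending each anchored cluster to its own ball and all hidden clusters to $B(z,4\rho)$. In either outcome, $T$ contains an anchor for a hidden cluster of $J(S)$. Guess the anchor and its cluster, and repeat. This happens at most $k$ times.

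Suppose instead that the list serves $S$. We keep it, and serve $W'_{\rm near}$ as in (1). We serve $R=W'_{\rm far}\setminus S$ by Lemma 7, with $\alpha=\eta$, $\gamma=1/(4K)$ and the current value of $h$.

The three parts arise from two good cuts. So the number of balls is at most
$$k(W')+4K-\frac h{2K}+1+\frac h{4K}\le k(W').$$
Also, $C(W'_{\rm near})+C(S)+C(R)\le C(W')+4\eta C$. Using $\rho\le\eta C$ and $C(R)\le C$, the cost is at most
$$\big(2C(W'_{\rm near})+2\eta C\big)+\big(2C(S)+4\rho\big)+(2+4\eta)C(R)\le2C(W')+18\eta C.$$
This proves the lemma. ◀

**Algorithm**

It remains to establish the hypothesis of Lemma 9. We do this using only free cuts, which create no extra balls.

**Algorithm 3** SOFTSOR$(W,\ell)$.

1. If $\ell=0$, apply Step 1 of Algorithm 2 to $W$ and the resulting parts for as long as possible. Serve each final part by COMPLETE with its single hub $B(x,\Delta)$, and stop.
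2. Let $C=C(W)$. If all radii in $J(W)$ are at most $\epsilon^2C$, use the $\epsilon$-head $(E,\rho)=(\emptyset,\epsilon C)$. Otherwise, guess an $\epsilon^3$-head $(E,\rho)$ containing a largest cluster, together with the balls of $E$. Set $W'\leftarrow W$.
3. Compute a maximal set $N\subseteq\{x\in W':f_E(x)>\rho\}$ with pairwise distances greater than $3\rho$.
4. If no $z\in N$ admits a free cut of $W'$ along $d(z,\cdot)$ with threshold in $[0,\rho)$, serve $W'$ by Lemma 9 and stop.
5. Otherwise, guess such a point $z$ and such a cut, and let $S$ be its lower side.
   - (a) If $E\ne\emptyset$, call SOFTSOR$(S,\ell-1)$, set $W'\leftarrow W'\setminus S$, and go to Step 3.
   - (b) If $E=\emptyset$ and $S\ne W$, recurse on $S$ and $W\setminus S$ with parameter $\ell$, and stop.
   - (c) If $E=\emptyset$ and $S=W$, return COMPLETE$(W,\emptyset,\{B(z,\rho)\})$.

▶ **Lemma 10.** SOFTSOR$(W,\ell)$ *serves $W$ with at most $k(W)$ balls, of cost at most $(2+b_\ell)C(W)$, where $b_\ell=18\epsilon+2(1-\epsilon^2)^\ell$.*

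**Proof.** We first check that Lemma 9 applies in Step 4. The function $f_E$ is positive on the balls $B(z,\rho)$, for $z\in N$. So no cluster of $E$ meets these balls, and $E\subseteq J(W')$ holds throughout. Every other cluster of $J(W)$ has diameter less than $\rho$, and thus meets at most one of them. In particular, $|N|\le k$.

When the condition in Step 4 holds, Observation 5 shows that each $B(z,\rho)$ meets clusters of $J(W')$ of total radius at least $\rho/2$. Hence $|N|\le2C/\rho\le2K(\eta)$, where $\eta\in\{\epsilon,\epsilon^3\}$ is the parameter of the head. The covering condition follows from the maximality of $N$.

We now use induction on $k(W)$. The cuts in Steps 1 and 5 are free, so both $k(\cdot)$ and $C(\cdot)$ are additive over the parts. This gives the bound on the number of balls.

If $\ell=0$, the hub of each part $S$ has radius at most $2C(S)$, so the cost is at most $4C(W)$. Now let $\ell>0$. If $E=\emptyset$, then Step 4 costs at most $(2+18\epsilon)C$, Step 5(c) costs at most $(2+\epsilon)C$, and Step 5(b) follows by induction.

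If $E\ne\emptyset$, the removed sets avoid a cluster of radius more than $\epsilon^2C$. Their values $C(S)$ therefore sum to at most $(1-\epsilon^2)C$. By induction and Lemma 9, the cost is at most
$$2C+18\epsilon^3C+(1-\epsilon^2)\,b_{\ell-1}C=(2+b_\ell)C,$$
as required. ◀

▶ **Theorem 11.** *For every fixed $\epsilon>0$, sum of radii with soft matroid capacities has a deterministic $(2+\epsilon)$-approximation that runs in $k^{O_\epsilon(k)}n^{O_\epsilon(1)}$ time.*

**Proof.** Call SOFTSOR$(P,\ell)$ with $\ell=\lceil\epsilon^{-2}\ln(2/\epsilon)\rceil$. By Lemma 10, it returns at most $k$ balls, of cost at most $(2+19\epsilon)C(P)$.

Every recursive call decreases $k(W)$, so a chain contains at most $k$ calls of SOFTSOR. A call with $E=\emptyset$ makes $O(1)$ small guesses of its own. At most $\ell$ calls in a chain have $E\ne\emptyset$. Each of these removes at most $k$ sets, and so makes $O_\epsilon(k)$ small guesses and $O_\epsilon(1)$ point guesses. The chain ends with Step 1, Step 5(c), or one application of Lemma 9. Thus the bounds on guessing from Section 2 hold. Rescaling $\epsilon$ finishes the proof. ◀

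## 4 Lower Bounds

Both reductions use the same kind of metric. It has a point $o$ and disjoint *blocks* of other points. The point $o$ is at distance 1 from every other point. Distinct points of one block are at distance $\xi\le1$, and points of different blocks are at distance 2.

Call a cluster *wide* if it meets two blocks. A wide cluster needs radius at least 1 if its center is $o$, and at least 2 otherwise.

▶ **Theorem 12.** *Let $0<\epsilon<1$. Unless* FPT = W[2]*, no algorithm running in $f(k)n^{O(1)}$ time achieves ratio $3-\epsilon$ for hard matroid capacities, or $2-\epsilon$ for soft matroid capacities. This holds even for partition matroids.*

**Proof.** It is W[2]-hard, with parameter $\ell$, to decide whether at most $\ell$ of the nonempty sets $S_1,\dots,S_m$ cover their union [5]. By duplicating sets, we may assume that $m>\ell+1$, and that each element $e$ lies in $n_e\ge2$ sets.

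Block $i$ has one point of color $e$ for each $e\in S_i$. A set is independent if it has at most $n_e-1$ points of each color $e$. The point $o$ is unrestricted. Let $k=\ell+1$ and $\xi=\epsilon/(3\ell)$.

Suppose that a cover exists. Make each of its blocks a cluster, centered inside the block, and assign all remaining points to $o$. These clusters are independent and have distinct centers. The cost is at most $1+\epsilon/3$.

Suppose that no cover exists, and consider any feasible solution. Since $m>k$, it has a wide cluster. This cluster misses a point of every color. If it were the only wide cluster, the missed points would lie in at most $\ell$ blocks, and these blocks would give a cover. So there are two wide clusters. The cost is at least 2, and at least 3 if the centers are distinct.

Since $(b-\epsilon)(1+\epsilon/3)<b$ for $b\in\{2,3\}$, either algorithm would distinguish the two cases. ◀

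Center-dependent size limits alone admit an FPT 3-approximation [8]. The next theorem shows that combining them with a matroid rules out every constant ratio. As in the reductions of [6, 8], we force clusters to be exactly full.

▶ **Theorem 13.** *Consider the hard version with the additional constraint that a cluster centered at $c$ has at most $U_c$ points. Unless* FPT = W[1]*, it has no $k/2$-approximation running in $f(k)n^{O(1)}$ time, even if the limits $U_c$ take only two values.*

**Proof.** Lin [16] showed that every constant gap for Clique is W[1]-hard. By complementation, it is W[1]-hard, with parameter $\ell$, to distinguish graphs with a stable set of size $\ell$ from graphs whose stable sets all have size less than $\ell/2$. Let $V$ be the vertex set. We may assume that $|V|>2\ell$, since otherwise brute force suffices. Set $U=2|V|$, $k=\ell+1$ and $\xi=1/k$.

Each vertex $v$ has a block of $U$ points. For every edge at $v$, one of these points is colored by that edge. The other points, at least $U/2$ of them, have private colors. The point $o$ is uncolored. Set $U_o=n$, and $U_c=U$ for $c\ne o$.

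Declare $I$ independent if $P\setminus I$ contains $\ell U$ distinct colors. This matroid is the dual of a truncated partition matroid in which $o$ is a loop. Each block is independent, since any $2\ell$ other blocks contain $\ell U$ private colors.

Given a stable set of size $\ell$, make its blocks clusters, and assign all remaining points to $o$. This is feasible, and costs at most $1+\ell\xi<2$.

Conversely, consider any feasible solution. As $n>kU$, some cluster has more than $U$ points. It is centered at $o$, and has radius at least 1. The other clusters must together contain $\ell U$ distinct colors. So there are exactly $\ell$ of them, each has $U$ colored points, and no color is repeated among them. Those that are not wide are therefore entire blocks, belonging to pairwise nonadjacent vertices.

If all stable sets have size less than $\ell/2$, then more than $\ell/2$ of these clusters are wide, and the cost exceeds $1+\ell=k$. A $k/2$-approximation would distinguish the two cases. ◀

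## 5 Conclusion

Assuming FPT ≠ W[2], the FPT approximation threshold for sum of radii with a common matroid capacity is 3 with distinct centers, and 2 with repeated centers. In both of our algorithms the exponent of $n$ depends on $\epsilon$. We do not know whether this is necessary, or whether the thresholds can be attained exactly. It would also be interesting to find the best ratio when a second matroid constrains the centers, which would generalize both problems of [14] at once.
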